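# THE EXACT SAMPLE–COMMUNICATION TRADE-OFF IN FEDERATED ACTIVE MULTI-TASK REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task representation learning uses related source tasks to learn a target task from few examples. In a federated system, each source may hold fewer samples than the input dimension, and both samples and transmitted bits are costly. For linear representations with Gaussian inputs, we determine the smallest target excess risk attainable with $N$ source samples and $b$ uploaded bits, once both budgets exceed an explicit start-up cost. The answer is given by a convex program, and it is exact up to a factor $1\pm\eta$ for any fixed $\eta>0$. A polynomial-time algorithm attains it without knowing the relevance of the sources and without a small-noise assumption. The matching lower bound holds near every instance and covers all interactive protocols with adaptive sampling. The optimal policy exhausts the most relevant sources and gives each of them a bit rate that is logarithmic in its relevance score.

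## 1 INTRODUCTION

When many prediction tasks depend on the same $k$ features of a $d$-dimensional input, the features can be learned from source tasks and reused on a target task. Sources differ in their value for a given target, so it pays to decide adaptively which ones to sample (Chen et al., 2022; Wang et al., 2023). If the sources are separate clients, the learner must also decide how much each one should transmit.

The paper *Provably Efficient Federated Active Multi-Task Representation Learning*, cited below as [A], studies this problem with $M$ sources that each hold fewer than $d$ samples. Its main theorem (Theorem 5.1 there) gives excess risk $\epsilon$ for an efficient algorithm, A-LRRL, with three limitations. Here $\kappa$ is the condition number, $\mu$ the incoherence, and NSR the noise-to-signal ratio.

- It requires $\mathrm{NSR}\lesssim 1/(\mu k^3\kappa^6n_m)$, where $n_m$ is the per-task sample size, and it cannot go below $\epsilon\asymp\kappa^2\sqrt{\mathrm{NSR}}$.
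- Each epoch needs order $\kappa^6\mu^2(d+M)k(\kappa^2k^2+\log\frac1\epsilon)$ source samples.
- Every source uploads $dk$ real numbers in every iteration.

We replace that theorem by a sharp characterization in terms of samples and bits together.

**Our Contributions.**

**(i) An algorithm that allocates samples and bits jointly.** With $n_0$ target samples, its expected excess risk is at most $(1+\eta)\mathcal R+\epsilon$, where
$$\mathcal R=\frac{\sigma^2k}{n_0}+\frac{\sigma^2d}{n_0+1/\Phi(N,b)}.$$
Here $\sigma^2$ is the noise variance and $\Phi(N,b)$ is the value of the design problem (1) below. The parameter $\epsilon$ enters the requirements only through logarithms.

**(ii) A lower bound with the same constant.** Near any instance, every protocol has risk at least $(1-\eta)\mathcal R$. The main step is a Fisher information inequality that charges for adaptive sampling and interactive communication at once.

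**(iii) Smaller requirements in the regime of [A].** There the algorithm needs $\widetilde O(\kappa^2\mu^2k(d+M))$ source samples, $O(k)$ target samples and $O(\log(dM/\epsilon))$ rounds.

## 2 NOTATIONS AND PROBLEM FORMULATION

**Notations.** We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\dagger$ for the pseudoinverse. The symbols $C,c$ are positive absolute constants, and $C_\eta$ is a sufficiently large constant depending only on $\eta$.

**Problem Formulation.** Tasks $1,\dots,M$ are sources and task $0$ is the target. Each source can supply at most $n\le d$ samples, and the server holds $n_0$ target samples. Task $m$ has parameter $\theta_m\in\mathbb R^d$.

**Assumption 2.1** (Linear representation). We have $\theta_m=B^\star w_m$ for $0\le m\le M$, where $B^\star\in\mathbb R^{d\times k}$ has orthonormal columns.

**Assumption 2.2** (Gaussian data). Samples are independent. A sample of task $m$ satisfies $y=x^\top\theta_m+\sigma z$, with $x\sim\mathcal N(0,I_d)$ and $z\sim\mathcal N(0,1)$ independent.

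**Assumption 2.3** (Boundedness and diversity). We have $\|w_m\|^2+\sigma^2\le1$ for $0\le m\le M$, and $\frac1M\sum_{m=1}^Mw_mw_m^\top\succeq I/K$ for a known $K$.

Taking traces gives $K\ge k$. The incoherence assumption of [A], imposed on all tasks including the target, yields Assumption 2.3 after rescaling the responses. It does so with $K\le\kappa^2k(\mu^2+\mathrm{NSR})$, where $\mathrm{NSR}=\sigma^2/\min_m\|\theta_m\|^2$. The excess risk of a predictor is $\mathrm{ER}(\widehat\theta)=\|\widehat\theta-\theta_0\|^2$.

An *$(N,b)$-protocol* proceeds in steps and may use shared randomness. In each step the server, using all it has seen, chooses a source, sends it any message, and tells it how many further samples to draw (possibly none). The source replies with one bit, which may depend on all samples it has drawn so far. At most $N\le nM$ source samples are drawn and at most $b$ bits are uploaded. Messages from the server are not charged.

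Put $q(\rho)=1-4^{-\rho}$. A *design* gives each source a participation level $p_m\in[0,1]$ and a rate of $\rho_m\ge0$ bits per coordinate, subject to
$$n\sum_mp_m\le N,\qquad d\sum_mp_m\rho_m\le b.$$
Its *weights* are $\omega_m=np_mq(\rho_m)$, and $\Omega$ is the set of all such weight vectors. A *relevance vector* is any $\nu\in\mathbb R^M$ with $\sum_m\nu_m\theta_m=\theta_0$. With the convention $0/0=0$, define
$$\Phi=\Phi(N,b)=\min\Big\{\sum_{m=1}^M\frac{\nu_m^2}{\omega_m}:\ \omega\in\Omega,\ \ \sum_{m=1}^M\nu_m\theta_m=\theta_0\Big\}.\tag{1}$$
We write $\Phi(N,\infty)$ for the value with $q\equiv1$ and no bit constraint. Finally, let
$$S=\min\{N,nb/d\},\qquad f(x)=\frac{x}{1+n_0x},\qquad\mathcal R=\sigma^2\Big(\frac k{n_0}+d\,f(\Phi)\Big).$$

## 3 RELATED WORK

**Active multi-task representation learning** was introduced by Chen et al. (2022), who bound the source contribution to the risk by $\widetilde O(\sigma^2k(d+M)\sum_m\nu_m^2/n_m)$. Wang et al. (2023) minimize this bound and arrive at $\ell_1$ sampling. Both analyses need $n_m\gg d$ and an exact solution of a non-convex problem. Chen et al. (2023) select tasks by optimal experimental design. The closest work is [A], whose model we use. None of these papers limits the number of bits. Without caps or a bit constraint, (1) is the classical $c$-optimal design problem of Elfving (1952).

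**Low-rank matrix learning** supplies efficient estimators for a fixed allocation (Collins et al., 2021; Nayer & Vaswani, 2023). Optimal or near-optimal rates are given by Niu et al. (2024), Ding et al. (2026) and Cai et al. (2026). They concern the whole subspace or the average task, hold up to constants or logarithms, and do not restrict communication. Our warm start is a variant of singular value projection (Jain et al., 2010). Multiplying two separate estimates of each task vector, as we do in Step 5, is an idea used by Niu et al. (2024).

**Estimation under communication constraints** is well understood at the level of rates when all clients share one parameter (Zhang et al., 2013; Braverman et al., 2016). Our lower bound follows the Fisher information method of Barnes et al. (2020) and Barnes & Özgür (2021), together with the van Trees argument (Gill & Levit, 1995). The bound of Barnes & Özgür is linear in the mutual information and corresponds to replacing $q(\rho)$ by its tangent $\rho\ln4$. Lemma C.2 gives the whole curve and allows adaptive sample counts. The factor $q(\rho)$ itself is familiar from the Gaussian CEO problem (Oohama, 1998). Our quantizer combines known tools, namely random spherical codes (Albasyoni et al., 2020) and debiasing by a random rotation (Vargaftik et al., 2021).

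## 4 PROPOSED ALGORITHM: ACTIVE REPRESENTATION LEARNING VIA JOINT ALLOCATION OF SAMPLES AND BITS

A small random group of sources first produces a rough subspace $U$. Every source then reports its $k$ coordinates in $U$, and the server uses them to solve an empirical version of (1). Each selected source uploads one compressed gradient. The rough subspace removes most of the signal from this gradient, so the bits describe only what is still unknown.

Take $1/\eta$ to be a sufficiently large integer, let $L=\lceil\log_2(dM/\epsilon)\rceil$, and let $C_1$ be a large absolute constant. Set
$$h=\Big\lfloor\frac{\eta n}{2L}\Big\rfloor,\quad h'=\Big\lceil\frac{C_1KL}{\eta^4}\Big\rceil,\quad n'=n-2Lh-h',$$
$$j_0=\Big\lceil\frac{C_1KdL}{\eta^2n}\Big\rceil,\quad j_1=\Big\lceil\frac{\eta S}n\Big\rceil,\quad\gamma=\frac{\eta^2S}{8K},\quad\bar\rho=\log_4\frac1\eta.$$
Each call of the following two operations draws $r$ fresh samples $(X,Y)$ from task $m$:
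$$\mathrm{LS}_m(U,r)=(XU)^\dagger Y,\qquad \mathrm{GR}_m(\theta,r)=X^\top(Y-X\theta)/r.$$
The map $\mathrm{rd}$ clips each coordinate to $[-4^L,4^L]$ and rounds it without bias to a neighboring point of $4^{-L}\mathbb Z$. It costs $4L+2$ bits per coordinate. The unbiased quantizer $\mathcal Q_\rho$ is constructed in Lemma B.1, and each source uses an independent copy.

---

**Algorithm 1**: Joint Allocation of Samples and Bits

1. **Initialization.** Draw uniformly random sets $P_0,P_1\subset[M]$ of sizes $j_0,j_1$. Let $U\in\mathbb R^{d\times k}$ be any matrix with orthonormal columns.

2. **Warm start.** Repeat $L$ times. Each $m\in P_0$ computes $\widetilde\theta_m=U\,\mathrm{LS}_m(U,h)$ and uploads $\mathrm{rd}(\widetilde\theta_m+\mathrm{GR}_m(\widetilde\theta_m,h))$. The server replaces $U$ by the top $k$ left singular vectors of the matrix of uploads.

3. **Probing.** Each $m\in[M]$ uploads $\widehat v_m=\mathrm{rd}(\mathrm{LS}_m(U,h'))$. The server projects $\mathrm{LS}_0(U,\lceil\eta n_0\rceil)$ onto the unit ball to get $\widehat v_0$. Define
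$$\widehat A_\omega=\sum_{m=1}^M\omega_m\widehat v_m\widehat v_m^\top,\qquad F(\omega)=\widehat v_0^\top(\widehat A_\omega+\gamma I)^{-1}\widehat v_0.$$

4. **Allocation.**
   - (a) Minimize $F$ within a factor $1+\eta$ over designs with all $\rho_m\le\bar\rho$. Discard the sources with $p_m\rho_m=0$.
   - (b) Round each $\rho_m$ up to a multiple of $\eta$, and lower $p_m$ to keep $p_m\rho_m$ fixed.
   - (c) Let $\bar u=(\widehat A_\omega+\gamma I)^{-1}\widehat v_0$ and freeze the rates. Consider the polytope of participation levels that preserve $\widehat A_\omega\bar u$, $\sum p_m$ and $\sum p_m\rho_m$. Move to a vertex, and round its fractional coordinates up to 1.
   - (d) Select every $m\in P_1$ as well, at rate 1 unless it is already selected at a higher rate.

   Call the final weights $\omega^{\rm f}$. Put $\widehat A=\widehat A_{\omega^{\rm f}}$ and $\widehat\Phi=\widehat v_0^\top\widehat A^\dagger\widehat v_0$.

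5. **Compressed update.** Each selected source uploads $\mathcal Q_{\rho_m}(g_m)$, where $g_m=\mathrm{GR}_m(U\widehat v_m,n')$. The server forms
$$a_m=U\widehat v_m+\mathcal Q_{\rho_m}(g_m),\qquad G=\sum_m\omega^{\rm f}_ma_m\widehat v_m^\top.$$
It takes $\widehat B\in\mathbb R^{d\times k}$ with orthonormal columns whose span contains the columns of $G$.

6. **Target fit.** With the remaining $n_0'=n_0-\lceil\eta n_0\rceil$ target samples $(X,Y)$, compute $\widehat w=(X\widehat B)^\dagger Y$. Output the projection $\widehat\theta$ onto the unit ball of
$$\widehat B\widehat w+\frac{n_0\widehat\Phi}{1+n_0\widehat\Phi}\cdot\frac{X^\top(Y-X\widehat B\widehat w)}{n_0'-k}.$$

---

## 5 THEORETICAL RESULTS AND GUARANTEES

### 5.1 GUARANTEES FOR ALGORITHM 1 AND A MATCHING LOWER BOUND

**Theorem 5.1.** *Let Assumptions 2.1–2.3 hold, and let $\eta,\epsilon\in(0,1)$ and $L=\lceil\log_2(dM/\epsilon)\rceil$. Suppose that*
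$$n\ge C_\eta L(K+L),\quad n_0\ge C_\eta k,\quad N\ge C_\eta K(d+M)L,\quad b\ge C_\eta\Big(\frac{Kd^2L^3}n+MkL\Big).\tag{2}$$
*Then Algorithm 1, with its inputs rescaled as in Appendix B.2, is an $(N,b)$-protocol with $O(L)$ rounds, and*
$$\mathbb E\,\mathrm{ER}(\widehat\theta)\le(1+\eta)\left(\frac{\sigma^2k}{n_0}+\frac{\sigma^2d}{n_0+1/\Phi(N,b)}\right)+\epsilon.$$
*It knows neither $\sigma$ nor any relevance vector, and it runs in polynomial time for fixed $\eta$.*

The proof is in Appendix B.2.

**Proof sketch.** Given the probes, $a_m$ is unbiased for $\theta_m$, and its mean squared error is about $\sigma^2d/\omega^{\rm f}_m$. We find a vector $u$ such that $Gu=\sum_m\nu_ma_m$ for an *exact* relevance vector $\nu$. The algorithm never needs to know this $\nu$. Errors in the probes therefore make the weights slightly suboptimal, but they cause no bias. The set $P_1$ keeps $\widehat A$ well conditioned, which makes this loss small for every design the server might choose.

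**Theorem 5.2.** *Let $\theta=(\theta_0,\dots,\theta_M)$ satisfy Assumptions 2.1–2.3 with $\sigma>0$ and $\theta_0\ne0$. Let $\eta\in(0,1)$, and suppose that*
$$n\ge C_\eta(k+\log(dM)),\qquad n_0\ge C_\eta k,\qquad S\ge C_\eta Kd.$$
*For every $(N,b)$-protocol, even one that is given $\theta$, there is a rank-$k$ instance $\theta'$ with the same $\sigma$ and $\max_m\|\theta'_m-\theta_m\|\le\eta$ on which*
$$\mathbb E\,\mathrm{ER}(\widehat\theta)\ge(1-\eta)\max\{\mathcal R(\theta),\mathcal R(\theta')\}.$$
*After rescaling, $\theta'$ satisfies Assumption 2.3 with $2K$ in place of $K$.*

The proof is in Appendix C.2. The size conditions here follow from (2). Taking $\epsilon=\eta\sigma^2k/n_0$ in Theorem 5.1, the two bounds agree within a factor $1+O(\eta)$.

The hypotheses of the main theorem of [A] imply $\sigma\le\epsilon$ and $K\le2\kappa^2\mu^2k$ in our normalization. That regime is covered by the following special case.

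**Corollary 5.3.** *Suppose $\sigma\le\epsilon$ and (2) holds with a large absolute constant. Then Algorithm 1 achieves $\mathrm{ER}(\widehat\theta)\le\epsilon$ with probability at least $1-\epsilon$.*

*Proof.* By (2) and Proposition A.3(b), $k/n_0+d\Phi\le1/3$. Theorem 5.1 with parameters $1/2$ and $\epsilon^2/2$ gives $\mathbb E\,\mathrm{ER}\le\epsilon^2$. Apply Markov's inequality. $\square$

### 5.2 DISCUSSION AND COMPLEXITIES

**Discussion on Theorems 5.1 and 5.2.** In the regime of [A], the source sample requirement falls by a factor $\kappa^6k^2$ up to logarithms, and the number of rounds no longer depends on $\kappa$. Outside that regime there is no accuracy floor, and noise affects the hypotheses only through $K$. Compared with Chen et al. (2022) and Wang et al. (2023), the factor $\widetilde O(k(d+M))$ becomes $(1+\eta)d$, and the bound is minimized over all relevance vectors and feasible allocations.

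The sharp bound is in expectation, whereas [A] states a probability bound. However, the failure probability in the complete statement in [A] contains the term $2d\exp(-\delta'^2n_0/(3S'))$, where $\delta'\le1$ and $S'$ bounds $\|x\|^2$. That statement is therefore informative only for $n_0\gtrsim d\log d$.

**The optimal policy.** By Proposition A.3(c), an optimal design maximizes $\sum_m(u^\top w_m)^2\omega_m$ for a dual vector $u$. With multipliers for the two budgets, this problem separates over sources. Sources whose score $|u^\top w_m|$ is above a threshold are sampled fully, and those below it are not used. A source in use has rate $\log_2(|u^\top w_m|/\lambda)$ for a common $\lambda$, so doubling its score earns one more bit per coordinate.

Since $q(\rho)\le\min\{1,\rho\ln4\}$ and $q(1)=3/4$,
$$\Phi\big(\min\{N,(\ln4)nb/d\},\infty\big)\le\Phi(N,b)\le\tfrac43\,\Phi(S,\infty).$$
Thus, when communication is the bottleneck, one bit is worth $\Theta(n/d)$ samples.

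**Time and Communication Complexity.** If $b\ge(dN/n)\log_4(1/\eta)$, then $\Phi(N,b)\le\Phi(N,\infty)/(1-\eta)$. So $O_\eta(dN/n)$ bits beyond the start-up cost are nearly as good as unlimited communication, and an unselected source outside $P_0$ uploads only $O(kL)$ bits. In comparison, A-LRRL uploads $Mdk$ real numbers per iteration, and the estimator of Niu et al. (2024) uploads $2Md$.

We count arithmetic operations on real numbers. Step 4(a) is a convex program in the $2M$ variables $(p_m,p_m\rho_m)$, because $F$ is convex and nonincreasing and each weight is concave in these variables. The other steps are linear algebra and searches in codebooks whose size depends only on $\eta$. We have not optimized the running time or the dependence on $\eta$.

## 6 EXAMPLES

Both examples split the sources into $k$ equal groups, and $e_j$ denotes a standard basis vector.

**One relevant group.** Let $w_m=e_j/\sqrt2$ in group $j$, $w_0=e_1/\sqrt2$, $\sigma^2\le1/2$ and $N\le nM/k$. Then $1/\Phi$ is the largest total weight that group 1 can receive. By concavity,
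$$1/\Phi=N\big(1-4^{-nb/(dN)}\big).$$
One, two and three bits per coordinate retain 75%, 93.75% and about 98.4% of the information in the samples. Spreading both budgets evenly over all sources divides this value by $k$.

**Necessity of a start-up cost.** Let $K\ge2k$, $w_m=\sqrt{k/K}\,e_j$ in group $j$, $w_0=(1,\dots,1)/\sqrt{2k}$, $\sigma^2=1/2$ and $n_0\le d$. Every relevance vector has $\|\nu\|_1^2\ge K/2$, so Cauchy–Schwarz and Proposition A.3(a) give $\Phi\ge K/(3S)$. Theorem 5.2 at $S=CKd$ then gives a risk bounded below by a constant, and smaller budgets cannot do better. Hence the terms $Kd$ and $Kd^2/n$ in (2) are necessary in the worst case.

## 7 CONCLUSION AND FUTURE WORK

Above a start-up cost, the design problem (1) determines the optimal risk of federated active multi-task learning, including its constant, and an efficient algorithm attains it with unknown relevance. We have not shown that the logarithms or the terms proportional to $M$ in (2) are necessary. It also remains open to obtain the sharp constant with exponential tails, or for non-Gaussian inputs.

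# APPENDIX

## A PRELIMINARIES

Throughout, $1/\eta$ is a sufficiently large integer. We prove bounds with factors $1\pm C\eta$ and rescale $\eta$ at the end. The function $f$ is increasing and satisfies
$$f(ax+y)\le af(x)+y\qquad(a\ge1,\ x,y\ge0).\tag{3}$$

**Proposition A.1** (Standard Gaussian facts).

(a) *Fix $U$ with $k$ orthonormal columns, and let $r\ge k+2$. Put $s^2=\sigma^2+\|(I-UU^\top)\theta_m\|^2$ and $\xi=\mathrm{LS}_m(U,r)-U^\top\theta_m$. Given $Z=XU$, we have $\xi\sim\mathcal N(0,s^2(Z^\top Z)^{-1})$. Also $\mathbb E\|\xi\|^2=s^2k/(r-k-1)$. If $r\ge Ck$, then $Z^\top Z\succeq rI/2$ with probability at least $1-2e^{-cr}$.*

(b) *Fix $\theta$, and put $\Delta=\theta_m-\theta$ and $g=\mathrm{GR}_m(\theta,r)$. Then $\mathbb Eg=\Delta$ and $\mathbb E\|g-\Delta\|^2=(d\sigma^2+(d+1)\|\Delta\|^2)/r$.*

(c) *An $r\times j$ matrix with independent centered Gaussian columns of covariance at most $vI$ has squared norm at most $Cv(r+j+t)$ with probability at least $1-e^{-t}$.*

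(d) *If $\chi_1,\dots,\chi_j$ are the norms of independent standard Gaussian vectors in $\mathbb R^r$, then $\sum_i(\chi_i-\sqrt r)^2\le C(j+t)$ with probability at least $1-e^{-t}$.*

*Proof.* In (a), $Y-ZU^\top\theta_m\sim\mathcal N(0,s^2I)$ is independent of $Z$. The rest follows from the inverse Wishart mean and Vershynin (2018, Theorem 4.6.1). Part (b) follows from $\mathbb E[\|x\|^2(x^\top\Delta)^2]=(d+2)\|\Delta\|^2$. In (c), the bilinear form at any pair of unit vectors is Gaussian with variance at most $v$, and we take a union bound over two $1/4$-nets. Part (d) combines Theorems 3.1.1 and 2.8.1 of Vershynin (2018). $\square$

**Proposition A.2** (Tropp, 2011, Theorem 2.2, specialized). *Under Assumption 2.3, a uniformly random $j$-subset $P\subset[M]$ satisfies $\sum_{m\in P}w_mw_m^\top\succeq jI/(2K)$ with probability at least $1-ke^{-j/(8K)}$.*

Write $A_\omega=\sum_{m=1}^M\omega_mw_mw_m^\top$, and let $\Phi[w]$ be the value of (1) when the target is $B^\star w$.

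**Proposition A.3** (Properties of designs).

(a) *The set $\Omega$ is compact and convex. Every $\omega\in\Omega$ has $\sum_m\omega_m\le1.4S$, and some $\omega\in\Omega$ has $A_\omega\succeq\frac{3S}{4K}I$. Dividing both budgets by $a\ge1$ multiplies $\Phi$ by at most $a$.*

(b) *We have $\Phi[w]=\min_{\omega\in\Omega}\sup_u(2u^\top w-u^\top A_\omega u)$. Hence*
$$\Phi[w]\le\frac{4K\|w\|^2}{3S},\qquad\Phi[w+w']\le\frac{\Phi[w]}{1-\eta}+\frac{\Phi[w']}\eta.$$

(c) *If $w_0\neq0$, there is $u$ with $u^\top w_0=1$, $\max_{\omega\in\Omega}u^\top A_\omega u=1/\Phi$ and $\|u\|^2\le4K/(3S\Phi)$.*

*Proof.* (a) In the variables $(p_m,\beta_m)=(p_m,p_m\rho_m)$, the constraints define a compact polytope. The function $pq(\beta/p)$, extended by $0$ at $p=0$, is continuous and concave. Any weight can be lowered by lowering $p_m$. So $\Omega$ is compact and convex. The bound on $\sum\omega_m$ follows from $q(\rho)\le\min\{1,\rho\ln4\}$. For the matrix bound, take $p_m=S/(nM)$ and $\rho_m=1$. For the last claim, divide $p$ by $a$.

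(b) For fixed $\omega$, the formula is Lagrange duality for weighted least norm. The first inequality follows from (a). For the second, mix the two optimal weight vectors in proportions $1-\eta$ and $\eta$, and split the supremum.

(c) Optimizing the scale of $u$ in (b) gives $1/\Phi=\max_\omega\inf_{u^\top w_0=1}u^\top A_\omega u$. The objective is linear in $\omega$ and convex in $u$, so Sion's minimax theorem lets us exchange the two operations. By (a), $\max_\omega u^\top A_\omega u\ge3S\|u\|^2/(4K)$. This gives both attainment and the norm bound. $\square$

## B THEORETICAL ANALYSIS OF ALGORITHM 1

Put $\bar\sigma^2=\sigma^2+\epsilon\le2$. Conditions (2), together with $n\le d$ and $N\le nM$, give
$$S\ge C_\eta KdL,\qquad h\ge C_1(K+L)/\eta,\qquad n'\ge(1-2\eta)n,$$
$$C_1KL\le j_0,j_1\le M,\qquad hj_0\ge C_1Kd/(4\eta).$$
In Section B.1 we analyze the algorithm without the clipping in $\mathrm{rd}$. Section B.2 accounts for clipping.

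### B.1 SUPPORTING RESULTS AND PROOFS

**Lemma B.1** (Quantizer). *Let $\rho\le\bar\rho+1$ be a positive multiple of $\eta$, and let $d\ge C_\eta$. There is a quantizer with shared randomness that uses at most $(1+\eta)\rho d+4L+2$ bits and satisfies, for every $g\in\mathbb R^d$,*
$$\mathbb E\mathcal Q_\rho(g)=g,\qquad\mathbb E\|\mathcal Q_\rho(g)\|^2\le\frac{1+\eta}{q(\rho)}(\|g\|^2+\epsilon).$$

*Proof.* Let $\ell$ be a multiple of $1/\eta$, and draw $2^{\rho\ell}$ independent uniform codewords on the unit sphere of $\mathbb R^\ell$. Let $\alpha_\ell$ be the expected largest inner product between a codeword and a fixed unit vector.

One such inner product has density proportional to $(1-t^2)^{(\ell-3)/2}$, so it exceeds a fixed $t\in(0,1)$ with probability $(1-t^2)^{\ell/2+o(\ell)}$. If $t^2<q(\rho)$, this probability times $2^{\rho\ell}$ tends to infinity. Thus $\liminf_\ell\alpha_\ell\ge\sqrt{q(\rho)}$. Only finitely many rates are allowed, so we can fix $\ell=\ell(\eta)$ such that $\alpha_\ell^2(\ell-1)/\ell\ge q(\rho)/(1+\eta)$ for all of them.

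Set $\mathcal Q_\rho(0)=0$. For $g\ne0$, pad $g$ with zeros to dimension $J\ell\le(1+\eta)d$, where $J=\lceil d/\ell\rceil$. Apply a shared Haar orthogonal matrix $O$, and replace each of the $J$ blocks of $Og$ by the codeword with the largest inner product. Call the result $\mathbf c$, so that $\|\mathbf c\|^2=J$.

The law of $O^\top\mathbf c$ is invariant under orthogonal maps that fix $g$. Hence $\mathbb EO^\top\mathbf c=\beta g/\|g\|$, where
$$\beta=\frac{\mathbb E\langle\mathbf c,Og\rangle}{\|g\|}=\alpha_\ell J\,\frac{\mathbb E\|\mathcal N(0,I_\ell)\|}{\mathbb E\|\mathcal N(0,I_{J\ell})\|}\ge\alpha_\ell\sqrt{\frac{J(\ell-1)}\ell}.$$
The constant $\beta$ does not depend on $g$. Upload the codeword indices and $\mathrm{rd}(\|g\|)$, and let $\mathcal Q_\rho(g)$ be the first $d$ coordinates of $\mathrm{rd}(\|g\|)O^\top\mathbf c/\beta$. This vector is unbiased, and its second moment is at most $(\|g\|^2+16^{-L})J/\beta^2$. $\square$

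**Lemma B.2** (Warm start). *With probability at least $1-C\epsilon$, Step 2 ends with*
$$\|(I-UU^\top)B^\star\|^2\le\eta\bar\sigma^2/2\le\eta.$$

*Proof.* By Proposition A.2, we may assume $\sum_{m\in P_0}w_mw_m^\top\succeq j_0I/(2K)$. Consider one round, and condition on the current $U$. Put $D=\|(I-UU^\top)B^\star\|^2$, $\Delta_m=\theta_m-\widetilde\theta_m$ and $s_m^2=\sigma^2+\|\Delta_m\|^2$.

Since $h\ge C_1(k+L)$, Proposition A.1(a),(c) and a union bound show that, with probability at least $1-Ce^{-2L}$, all $m\in P_0$ satisfy $\|\Delta_m\|^2\le D+(\sigma^2+D)$. Then $s_m^2\le2(\sigma^2+D)$. Condition on the vectors $\Delta_m$.

In the gradient batch, the residual $R_m=Y-X\widetilde\theta_m$ has law $\mathcal N(0,s_m^2I_h)$. A source with $s_m=0$ makes no error before rounding, so assume $s_m>0$ and set $t_m=\|R_m\|/(s_m\sqrt h)$. Given $R_m$, the rows of $X$ are independent Gaussians with means $\Delta_mR_{m,i}/s_m^2$ and covariance at most $I$. Therefore
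$$\widetilde\theta_m+\mathrm{GR}_m(\widetilde\theta_m,h)-\theta_m=(t_m^2-1)\Delta_m+\Gamma_m,$$
where the $\Gamma_m$ are conditionally independent centered Gaussians with covariance at most $t_m^2s_m^2I/h$.

By Proposition A.1(d), with probability at least $1-Ce^{-2L}$ we have all $t_m\le2$ and $\sum_m(t_m^2-1)^2\le9\sum_m(t_m-1)^2\le Cj_0/h$. Let $E$ be the matrix of uploads minus $\Theta=[\theta_m]_{m\in P_0}$. We bound the first term in Frobenius norm, the second by Proposition A.1(c), and the squared rounding error by $dj_016^{-L}\le\epsilon$. With probability at least $1-Ce^{-2L}$ this gives
$$\|E\|^2\le C(\bar\sigma^2+D)(d+j_0)/h.$$

The new basis $U_+$ satisfies $\|(I-U_+U_+^\top)\Theta\|\le\sigma_{k+1}(\Theta+E)+\|E\|\le2\|E\|$. Also $\sigma_k(\Theta)^2\ge j_0/(2K)$. Hence
$$D_+\le CK\Big(\frac d{hj_0}+\frac1h\Big)(\bar\sigma^2+D)\le\frac\eta8(\bar\sigma^2+D).$$
Starting from $D\le1$, after $L$ rounds we have $D\le\eta\bar\sigma^2/4+(\eta/8)^L\le\eta\bar\sigma^2/2$. The total failure probability is at most $C\epsilon$, since $Le^{-2L}\le\epsilon$. $\square$

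From now on $U$ is the output of Step 2. For $0\le m\le M$, put $v_m=U^\top\theta_m$ and $\xi_m=\widehat v_m-v_m$. On the event of Lemma B.2, $v_m=Tw_m$, where all singular values of $T=U^\top B^\star$ are at least $\sqrt{1-\eta}$.

**Lemma B.3** (Probes). *Given the event of Lemma B.2, the following hold with probability at least $1-C\epsilon$.*

(a) *$\|\xi_m\|^2\le\eta\bar\sigma^2$ for all $m\in[M]$.*

(b) *$\|\sum_m\omega_m\xi_m\xi_m^\top\|\le\eta^2\gamma$ simultaneously for all $\omega\in[0,n]^M$ with $\sum_m\omega_m\le3S$.*

*Proof.* Condition on the projected inputs $XU$ of all probes. By Proposition A.1(a), outside an event of probability $C\epsilon$, the unrounded errors are independent centered Gaussians with covariance at most $4\bar\sigma^2I/h'$.

Apply Proposition A.1(c) with $t=2|J|L$ to every nonempty $J\subset[M]$. The failure probabilities sum to at most $\sum_{j\ge1}M^je^{-2jL}\le C\epsilon$. The rounding errors on $J$ have squared Frobenius norm at most $k|J|16^{-L}\le\epsilon|J|/h'$. Thus
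$$\Big\|\sum_{m\in J}\xi_m\xi_m^\top\Big\|\le C\bar\sigma^2(k+|J|L)/h'\quad\text{for all }J.$$
Singletons give (a).

For (b), $\omega/n$ is a convex combination of indicators of sets of size at most $\lceil3S/n\rceil$. Since $nk\le S$, the norm in (b) is at most $CSL/h'\le C\eta^4S/(C_1K)\le\eta^2\gamma$. $\square$

Let $\mathcal E$ be the event that the conclusions of Lemmas B.2 and B.3 hold and that $P_1$ satisfies the conclusion of Proposition A.2. Then $\mathbb P(\mathcal E)\ge1-C\epsilon$. Put $\zeta=\|\xi_0\|^2/(\eta\gamma)$. Proposition A.1(a) gives $\mathbb E\|\xi_0\|^2\le Ck/(\eta n_0)$, so
$$d\,\mathbb E\zeta\le\frac{CKd}{\eta^4S}\cdot\frac k{n_0}\le\frac{\eta k}{n_0}.\tag{4}$$

**Lemma B.4** (Allocation). *The final allocation always satisfies*
$$n\sum_mp_m\le(1+2\eta)N,\qquad d\sum_mp_m\rho_m\le(1+2\eta)b,\qquad\sum_m\omega^{\rm f}_m\le3S.$$
*On $\mathcal E$, we also have $\widehat A\succeq\gamma I$, $d\widehat\Phi\le\eta$ and $\widehat\Phi\le(1+C\eta)\Phi+C\zeta$.*

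*Proof.* The function $F$ is nonincreasing, and $F(a\omega)\le F(\omega)/a$ for $0<a\le1$. Capping the rates at $\bar\rho$ retains at least a fraction $1-\eta$ of every weight. Step 4(b) retains at least a fraction $4^{-\eta}$, because $q(\rho)/\rho=\ln4\int_0^14^{-\rho t}dt$. Neither change increases a cost.

Throughout the polytope of Step 4(c) we have $(\widehat A_\omega+\gamma I)\bar u=\widehat v_0$, so $F=\widehat v_0^\top\bar u$ is constant there. The polytope is a cube cut by $k+2$ linear equations, so a vertex has at most $k+2$ fractional coordinates. Rounding them up cannot increase $F$. The weights $\omega'$ after Step 4(c) therefore satisfy
$$F(\omega')\le(1+C\eta)\min_\Omega F.\tag{5}$$
Steps 4(c) and 4(d) add at most $(k+2+j_1)n$ to the sample cost and to the total weight. They add at most $(k+2)(\bar\rho+1)d+j_1d$ to the bit cost. The three budget bounds follow from (2) and Proposition A.3(a).

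Now work on $\mathcal E$. For $t\in(0,1)$, the inequality $(x+y)^2\ge(1-t)x^2-y^2/t$ and Lemma B.3(b) give
$$\widehat A_\omega\succeq(1-t)TA_\omega T^\top-(\eta^2\gamma/t)I\tag{6}$$
for all $\omega$ covered by that lemma. Apply this with $t=1/2$ to the weights $\frac34n\mathbf 1_{P_1}\le\omega^{\rm f}$. We obtain
$$\widehat A\succeq\Big(\frac{\eta S}{6K}-2\eta^2\gamma\Big)I\succeq\frac\gamma\eta I.$$
In particular, $d\widehat\Phi\le d/\gamma\le\eta$. Since also $\widehat A\succeq\widehat A_{\omega'}$, a convex combination of the two bounds gives $\widehat A\succeq(1-\eta)(\widehat A_{\omega'}+\gamma I)$. Hence $\widehat\Phi\le F(\omega')/(1-\eta)$.

Let $\omega^\star$ be optimal in (1). With $t=\eta$, (6) gives $\widehat A_{\omega^\star}+\gamma I\succeq(1-\eta)(TA_{\omega^\star}T^\top+\gamma I)$. By Proposition A.3(b), $v_0^\top(TA_{\omega^\star}T^\top+\gamma I)^{-1}v_0\le\Phi$. The triangle inequality now yields
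$$F(\omega^\star)\le\frac{(\sqrt\Phi+\|\xi_0\|/\sqrt\gamma)^2}{1-\eta}\le(1+C\eta)\Phi+C\zeta.$$
Together with (5), this proves the last claim. $\square$

**Lemma B.5** (Representation error). *Let $r^2=\|(I-\widehat B\widehat B^\top)\theta_0\|^2$. Conditionally on Steps 1–4, on $\mathcal E$,*
$$\mathbb Er^2\le(1+C\eta)\bar\sigma^2d\,\widehat\Phi+C\bar\sigma^2d\,\zeta.$$

*Proof.* Lemmas B.2 and B.3(a) give $\|\theta_m-U\widehat v_m\|^2\le2\eta\bar\sigma^2$. Since $n'\le d$, Proposition A.1(b) gives $\mathbb E\|g_m\|^2\le(d/n')(\sigma^2+6\eta\bar\sigma^2)$. By Lemma B.1, the $a_m$ are conditionally independent and satisfy
$$\mathbb Ea_m=\theta_m,\qquad\mathbb E\|a_m-\theta_m\|^2\le\mathbb E\|\mathcal Q_{\rho_m}(g_m)\|^2\le(1+C\eta)\bar\sigma^2d/\omega_m^{\rm f}.\tag{7}$$

Let $H=\sum_m\omega_m^{\rm f}v_m\widehat v_m^\top$. Then $\widehat A-H=\Xi V^\top$, where $\Xi$ and $V$ have columns $\sqrt{\omega^{\rm f}_m}\,\xi_m$ and $\sqrt{\omega^{\rm f}_m}\,\widehat v_m$. We have $\|\Xi\|\le\eta\sqrt\gamma$ by Lemma B.3(b), and $VV^\top=\widehat A\succeq\gamma I$. Hence
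$$\|I-\widehat A^{-1/2}H\widehat A^{-1/2}\|\le\eta.$$
So $H$ is invertible, and $u=H^{-1}v_0$ satisfies
$$u^\top\widehat Au\le(1-\eta)^{-2}\,v_0^\top\widehat A^{-1}v_0\le(1+C\eta)\widehat\Phi+C\zeta.$$

Set $\nu_m=\omega^{\rm f}_m\widehat v_m^\top u$. These numbers are fixed under the conditioning. We have $\sum_m\nu_mv_m=Hu=v_0$, and $T$ is invertible, so $\sum_m\nu_m\theta_m=\theta_0$. The vector $Gu=\sum_m\nu_ma_m$ lies in the span of $\widehat B$. By (7),
$$\mathbb Er^2\le\mathbb E\|Gu-\theta_0\|^2\le(1+C\eta)\bar\sigma^2d\sum_m\frac{\nu_m^2}{\omega_m^{\rm f}}=(1+C\eta)\bar\sigma^2d\;u^\top\widehat Au.\qquad\square$$

### B.2 PROOF OF THEOREM 5.1

*Proof.* Condition on Steps 1–5, and write $x=n_0\widehat\Phi$. Projection onto the unit ball cannot increase the error, so we analyze the unprojected output.

The correction term in Step 6 is orthogonal to $\widehat B$. By Proposition A.1(a), the error within the span of $\widehat B$ therefore has second moment $k(\sigma^2+r^2)/(n_0'-k-1)$.

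Let $B_\perp$ be an orthonormal basis of the orthogonal complement, and put $X_\perp=XB_\perp$. Let $P$ project onto the orthogonal complement of the columns of $X\widehat B$. Then
$$B_\perp^\top X^\top(Y-X\widehat B\widehat w)=X_\perp^\top P(X_\perp B_\perp^\top\theta_0+\sigma z).$$
The projector $P$ has rank $n_0'-k$ and is independent of $(X_\perp,z)$. By rotation invariance, Proposition A.1(b) applies with $n_0'-k$ samples in dimension $d-k$. Adding the two orthogonal errors gives
$$\mathbb E[\mathrm{ER}\mid\text{Steps 1–5}]\le(1+C\eta)\left[\frac{k(\sigma^2+r^2)}{n_0}+\frac{r^2+x\,d\widehat\Phi\,(\sigma^2+r^2)}{(1+x)^2}\right].$$

On $\mathcal E$ we have $d\widehat\Phi\le\eta$, so the second numerator is at most $(1+\eta x)r^2+x\sigma^2d\widehat\Phi$. Lemma B.5 then gives
$$\mathbb E[\mathrm{ER}\mid\text{Steps 1–4}]\le(1+C\eta)\bar\sigma^2\Big(\frac k{n_0}+d\,f(\widehat\Phi)\Big)+C\bar\sigma^2d\,\zeta.$$
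By Lemma B.4 and (3), $f(\widehat\Phi)\le(1+C\eta)f(\Phi)+C\zeta$. We also have (4), the bound $k/n_0+d\Phi\le1$, and $\mathrm{ER}\le4$ outside $\mathcal E$. Therefore
$$\mathbb E\,\mathrm{ER}\le(1+C\eta)\mathcal R+C\epsilon.\tag{8}$$

Next we restore clipping. In the unclipped run, $\mathrm{rd}$ is applied to at most $(L+2)M$ vectors or scalars. By Proposition A.1(a),(b), each has expected squared norm at most $Cd$, whatever $U$ is. By Markov's inequality, some coordinate exceeds $4^L$ in absolute value with probability at most $CLMd\,16^{-L}\le C\epsilon$. Otherwise the two runs coincide. So (8) also holds with clipping.

No source draws more than $2Lh+h'+n'=n$ samples, and there are $L+2$ rounds. Steps 2 and 3 use $2Lhj_0+Mh'\le\eta N$ source samples. All rounded scalars together use $(Lj_0d+Mk+M)(4L+2)\le\eta b$ bits. By Lemmas B.1 and B.4, every run therefore uses at most $(1+C\eta)N$ samples and $(1+C\eta)b$ bits.

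Run the algorithm with both budgets divided by $1+C\eta$. It is then an $(N,b)$-protocol, and by Proposition A.3(a) and (3), $\mathcal R$ grows by at most the factor $1+C\eta$. Finally, reduce $\eta$ and $\epsilon$ by absolute constant factors. $\square$

## C THEORETICAL ANALYSIS OF ARBITRARY PROTOCOLS

Choose coordinates in which $B^\star$ consists of the first $k$ basis vectors. Write $x=(x^\parallel,x^\perp)$ accordingly, and put $d'=d-k\ge(1-\eta)d$.

Generate all $n$ samples $\mathcal D_m$ of each source in advance. Let $\mathcal V$ consist of all random coins, the target data $\mathcal D_0$ and the uploaded bits. The output is a function of $\mathcal V$, and so is the number $\tau_m$ of samples drawn by source $m$.

### C.1 SUPPORTING RESULTS AND PROOFS

In this section the parameters are arbitrary but fixed. For $0\le m\le M$, put $Z_m=\sum_iz_{m,i}x^\perp_{m,i}$, where the sum runs over all of $\mathcal D_m$.

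**Lemma C.1.** *Given the coins and $\mathcal D_0$, the source data that produce a given sequence of uploads form a product set $\prod_mE_m$, where $E_m$ restricts only the first $\tau_m$ samples. Moreover, the mutual informations $I_m=I(\mathcal D_m;\mathcal V)$, in nats, satisfy $\sum_{m=1}^MI_m\le b\ln2$.*

*Proof.* Given the earlier bits, each bit restricts only the samples already drawn by one source. The first claim follows by induction. The $\mathcal D_m$ are independent of each other, of the coins and of $\mathcal D_0$. Given the last two, at most $2^b$ upload sequences are possible. Hence $\sum_mI_m\le I(\mathcal D_1,\dots,\mathcal D_M;\mathcal V)\le b\ln2$. $\square$

In particular, given $\mathcal V$ the source datasets are independent. The undrawn samples keep their original law and are independent of the drawn ones.

**Lemma C.2** (Information from samples and bits). *For every $(N,b)$-protocol there is $\omega\in\Omega$ such that, for all $m\in[M]$,*
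$$\big(\mathbb E\|\mathbb E[Z_m\mid\mathcal V]\|^2\big)^{1/2}\le\sqrt{(1+\eta)d\,\omega_m}+\sqrt{d/M}.$$

*Proof.* Fix $m$ and omit it from the samples and from $\tau$. Put $\bar n=(1+\eta)n$ and
$$\widetilde z_i=z_i\mathbf 1\Big\{\sum_{j\le i}z_j^2\le\bar n\Big\},\qquad Y_t=\sum_{i\le t}\widetilde z_ix_i^\perp,\qquad V_t=\sum_{i\le t}\widetilde z_i^2\le\bar n.$$
Cauchy–Schwarz and the chi-square tail bound give
$$\mathbb E\|Z_m-Y_n\|^2\le d\,\mathbb E[\chi_n^2\mathbf 1\{\chi^2_n>\bar n\}]\le2dne^{-c\eta^2n}\le d/M.$$
It therefore suffices to bound the second moment of $a=\mathbb E[Y_n\mid\mathcal V]$.

The processes $Y_t$, $\|Y_t\|^2-d'V_t$ and $\sum_{i\le t}z_i^2-t$ are mean-zero martingales. By Lemma C.1, their increments after time $\tau$ have mean zero given $\mathcal V$. Thus
$$a=\mathbb E[Y_\tau\mid\mathcal V],\qquad\mathbb E\|Y_\tau\|^2=d'\,\mathbb EV_\tau,\qquad\mathbb EV_\tau\le\mathbb E\tau.\tag{9}$$

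Define $p_m=\mathbb EV_\tau/\bar n\in[0,1]$. If $p_m=0$, then $a=0$ and we set $\rho_m=0$. Otherwise set $\rho_m=I_m/(dp_m\ln2)$. By (9) and Lemma C.1, $(p,\rho)$ is a design. Let $\omega$ be its weights, and assume $p_m>0$ from here on.

Fix $s\ge1$, and put $\beta=s/\bar n$ and $\lambda=(s-1)/\bar n$. Consider
$$\Psi=\beta\langle a,Y_\tau\rangle-\frac\lambda2\|Y_\tau\|^2+\frac{d'}2\ln(1+\lambda V_\tau)-\frac{\beta^2V_\tau\|a\|^2}{2(1+\lambda V_\tau)}$$
as a function of the pair $(\mathcal D_m,\mathcal V)$, with $a$ and $\tau$ read from $\mathcal V$.

Under the *product* of the two marginal laws, $Y_\tau\sim\mathcal N(0,V_\tau I_{d'})$ given $\mathcal V$ and $z_1,\dots,z_n$. A Gaussian integral then shows that $e^\Psi$ has mean 1 under the product law. The Donsker–Varadhan inequality, $\mathbb E_P\Psi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\Psi$, therefore gives $\mathbb E\Psi\le I_m$ under the joint law.

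For $V\in[0,\bar n]$, concavity gives $\ln(1+\lambda V)\ge(V/\bar n)\ln s$, and monotonicity gives $V/(1+\lambda V)\le\bar n/s$. With (9), we obtain
$$I_m\ge\frac s{2\bar n}\,\mathbb E\|a\|^2-\frac{d'p_m}2(s-1-\ln s).$$
Choose $s=\exp(2I_m/(d'p_m))=4^{\rho_md/d'}$. The logarithmic term then cancels $I_m$, which leaves
$$\mathbb E\|a\|^2\le d'\bar np_m\,q(\rho_md/d')\le d\bar np_m\,q(\rho_m)=(1+\eta)d\,\omega_m.$$
The second inequality holds because $q$ is concave and $q(0)=0$. $\square$

### C.2 PROOF OF THEOREM 5.2

*Proof.* Take $u$ from Proposition A.3(c), and put $c_m=u^\top w_m$. For $\varphi\in\mathbb R^k$ and $\psi\in\mathbb R^{d'}$, define
$$\theta_m'=(w_m,\ c_m\psi)\quad(m\in[M]),\qquad\theta_0'=\big(w_0+\varphi,\ (1+u^\top\varphi)\psi\big).$$
All these vectors lie in the range of the injective linear map $w\mapsto(w,\psi u^\top w)$, so the instance has rank $k$.

Give the coordinates of $\varphi$ and $\psi$ independent priors with density $\ell^{-1}\cos^2(\pi t/2\ell)$ on $[-\ell,\ell]$. This density has Fisher information $\pi^2/\ell^2$. Use the widths
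$$\ell_\varphi^2=\frac{\pi^2\sigma^2}{\eta n_0},\qquad\ell_\psi^2=\frac{\pi^2\sigma^2\Phi}\eta.$$

**The instances are close to $\theta$.** On the support of the prior,
$$\|\varphi\|^2\le\frac{\pi^2k}{\eta n_0}\le\eta^2,\qquad\|u\|^2\|\psi\|^2\le\frac{4\pi^2Kd}{3\eta S}\le\eta^2.$$
Hence every task vector moves by at most $3\eta$. The first $k$ coordinates of the sources do not change, so the $k$-th singular value of the source matrix does not decrease. After division by $1+3\eta$, Assumption 2.3 holds with $2K$.

The value of (1) for $\theta'$ is $\Phi[w_0+\varphi]$. By Proposition A.3(b),
$$\Phi[w_0+\varphi]\le\frac\Phi{1-\eta}+\frac{4K\|\varphi\|^2}{3\eta S}\le\frac\Phi{1-\eta}+\frac{\eta k}{dn_0}.$$
So (3) gives $\mathcal R(\theta')\le(1+C\eta)\mathcal R(\theta)$. It now suffices to show that the Bayes risk is at least $(1-C\eta)\mathcal R(\theta)$.

**Fisher information.** By Lemma C.1, given the coins, the likelihood of $\mathcal V$ is the density of $\mathcal D_0$ times $\prod_m\mathbb P_\psi(\mathcal D_m\in E_m)$. It is smooth in $(\varphi,\psi)$ because $\sigma>0$. Its score in $\psi$ is
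$$\frac1\sigma\Big((1+u^\top\varphi)Z_0+\sum_{m=1}^Mc_m\,\mathbb E[Z_m\mid\mathcal V]\Big).$$

At fixed parameters, $Z_0$ is a function of $\mathcal V$, and $Z_1,\dots,Z_M$ are independent given $\mathcal V$. Each cross term in the second moment is therefore a multiple of $\mathbb E\langle Z_m,Z_{m'}\rangle=0$. Lemma C.2, Minkowski's inequality and $|c_m|\le\|u\|$ give
$$\sum_mc_m^2\,\mathbb E\|\mathbb E[Z_m\mid\mathcal V]\|^2\le d\Big(\sqrt{(1+\eta)u^\top A_\omega u}+\|u\|\Big)^2\le(1+C\eta)\frac d\Phi.$$
Here $\omega$ may depend on the parameters. This does not matter, since $u^\top A_\omega u\le1/\Phi$ on all of $\Omega$.

The score in $\varphi$ involves only the target data. It equals $\sigma^{-1}\sum_iz_{0,i}(x_{0,i}^\parallel+u\,\psi^\top x_{0,i}^\perp)$, and its second moment is $n_0(k+\|u\|^2\|\psi\|^2)/\sigma^2$.

Let $\mathsf s_\varphi$ and $\mathsf s_\psi$ be the gradients of the logarithm of the joint density of $(\mathcal V,\varphi,\psi)$. Likelihood scores have conditional mean zero, so the prior information simply adds to theirs. Also $\mathbb E\varphi=0$ and $n_0\mathbb E(u^\top\varphi)^2\le\pi^2\|u\|^2/\eta\le\eta/\Phi$. Consequently,
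$$\mathbb E\|\mathsf s_\varphi\|^2\le(1+C\eta)\frac{kn_0}{\sigma^2},\qquad\mathbb E\|\mathsf s_\psi\|^2\le(1+C\eta)\frac{d\,(n_0+1/\Phi)}{\sigma^2}.$$

**The van Trees step.** We may assume that $\widehat\theta$ is bounded, by projecting it onto a ball that contains every $\theta_0'$. The prior vanishes on the boundary of its support, so integration by parts gives
$$\mathbb E\big\langle(\widehat\theta-\theta_0')^\parallel,\mathsf s_\varphi\big\rangle=k,\qquad\mathbb E\big\langle(\widehat\theta-\theta_0')^\perp,\mathsf s_\psi\big\rangle=d'\,\mathbb E(1+u^\top\varphi)=d'.$$
Apply Cauchy–Schwarz to each identity and add the results:
$$\mathbb E\|\widehat\theta-\theta_0'\|^2\ge\frac{k^2}{\mathbb E\|\mathsf s_\varphi\|^2}+\frac{d'^2}{\mathbb E\|\mathsf s_\psi\|^2}\ge(1-C\eta)\left(\frac{\sigma^2k}{n_0}+\frac{\sigma^2d}{n_0+1/\Phi}\right).$$
Some instance in the support of the prior has at least this risk. Reducing $\eta$ by an absolute constant factor completes the proof. $\square$
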